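# The Sharp Storage Capacity of Iterated Overparameterized Sigmoid Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Pehlevan (2020) argued that an infinitely wide two-layer sigmoid autoencoder turns a fixed training set into attractors as the input norm $r$ tends to infinity, and they inferred a transition at some finite norm. We locate this transition, including its constant, for $n$ random examples in dimension $d$. For two layers the capacity is $d$ times the root of an explicit quadratic, throughout the range $(\log d)^2\ll n\le e^{o(d)}$. Below capacity every example is an attractor, and at any fixed multiple above it almost every example is unstable. The capacity is asymptotic to $5r^4/(8d)$ for $r\ll\sqrt d$ and to $(\pi^3/72)^{1/4}d^{1/4}r^{3/2}$ for $r\gg\sqrt d$. For $n\ge d^{1+\Omega(1)}$ we prove the second law at every fixed depth, with a depth-dependent constant.

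## 1 Introduction

An associative memory recovers a stored pattern from a corrupted copy, classically by making the pattern an attractor (Hopfield, 1982). Radhakrishnan et al. (2020) found that iterating a trained overparameterized autoencoder does this. As with any memory, one wants to know how many patterns it holds.

Jiang and Pehlevan (2020) studied sigmoid autoencoders in the Neural Tangent Kernel (NTK) limit. Their main result (their Section 4.4) concerns two layers and a fixed set of input directions. After replacing the sigmoid by a rescaled error function, they find that the trained Jacobian has norm at most $1/2$ as $r\to\infty$. For small $r$ they linearize the activation and find the eigenvalue $1$, which leaves stability undecided. These two limits do not say where memory begins, or how that point depends on $n$ and $d$.

We answer these questions in the same model, for the exact sigmoid and random input directions. Our contributions are as follows.

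- For two layers we find the **whole transition curve**, proving stability on one side and instability on the other (Theorem 1).
- We show that **saturation is not needed**. If $n\ll d$, memory begins at $r\sim(8nd/5)^{1/4}$, where typical preactivations tend to zero (Corollary 1).
- We find the sharp capacity at **every fixed depth** when $n\ge d^{1+\Omega(1)}$ (Theorem 2). Beyond two layers, the earlier analysis covered only one example.

## 2 Related Work

**Attractors of Autoencoders:** Radhakrishnan et al. (2020) prove attractor formation for a single example. Jiang and Pehlevan (2020) is the closest work, and we take from it the model and the observation that the diagonal of the NTK dominates at large norm. Eilers et al. (2024) study the corresponding singular kernel. Berlyand et al. (2026) analyze contraction of untrained ReLU autoencoders. We know of no earlier sharp threshold for the trained sigmoid model.

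**Capacity of Other Memories:** Capacities have been studied for kernel memories (Iatropoulos et al., 2022) and dense associative memories (Lucibello and Mézard, 2024). Cohen and Lengyel (2025) use Jacobian spectra to study the stability of patterns in optimized recurrent networks.

**Kernel Regression in High Dimension:** The high-degree part of an inner-product kernel acts as a ridge penalty on the rest (El Karoui, 2010; Liang and Rakhlin, 2020; Ghorbani et al., 2021). We use this idea for derivatives at the training points. The errors must be small relative to a spectral gap that may itself vanish.

**Non-Hermitian Random Matrices:** A Frobenius norm condition on the resolvent is known to describe the limiting spectrum of deformed random matrices; see Ahmadian et al. (2015), Bordenave and Capitaine (2016), and Alt and Krüger (2024). We prove a version that allows a vanishing gap and an effective dimension far below $d$. Our use of the characteristic polynomial follows Bordenave et al. (2022); see also Hachem and Louvaris (2025). Regularizing a determinant to obtain concentration follows Friedland et al. (2004).

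## 3 Preliminaries

### 3.1 Neural Networks

We use a fully connected network $f:\mathbb R^d\to\mathbb R^d$ with $L\ge2$ weight matrices, no biases, and activation $\sigma(t)=1/(1+e^{-t})$. The weights start as independent standard Gaussians, and each preactivation is divided by the square root of its fan-in. Gradient flow minimizes $\sum_i|f(x_i)-x_i|^2$.

**Inputs:** The examples are $x_i=ru_i$, with $u_1,\dots,u_n$ independent and uniform on the unit sphere. Put
$$U=[u_1,\dots,u_n],\quad X=rU,\quad q=r^2/d,\quad \alpha=n/d,\quad N=\min(n,d).$$

**Notation:** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\varrho$ for operator norm, Frobenius norm and spectral radius. Matrix errors are measured in operator norm. The symbols $\lesssim,\asymp,c,C$ involve constants independent of $d,n,r$.

### 3.2 Neural Tangent Kernel

Let $\Sigma^{(1)}=\Theta^{(1)}=x^Tx'/d$. For a centered Gaussian process $g$ with covariance $\Sigma^{(\ell)}$, set
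$$\Sigma^{(\ell+1)}=\mathbb E\,\sigma(g(x))\sigma(g(x')),\qquad \dot\Sigma^{(\ell+1)}=\mathbb E\,\sigma'(g(x))\sigma'(g(x')),$$
$$\Theta^{(\ell+1)}=\Theta^{(\ell)}\dot\Sigma^{(\ell+1)}+\Sigma^{(\ell+1)}.$$
As in Jiang and Pehlevan (2020), we study the infinite-width trained network (Jacot et al., 2018),
$$f_\infty(x)=(X-f_0(X))K^{-1}k_x+f_0(x).\tag{1}$$
Here $K_{ij}=\Theta^{(L)}(x_i,x_j)$ and $(k_x)_j=\Theta^{(L)}(x_j,x)$. The coordinates of $f_0$ are independent centered Gaussian processes with covariance $\Sigma^{(L)}$, independent of the data.

### 3.3 Attractors and Capacity

Each $x_i$ is a fixed point of $f_\infty$. Let $J_i$ be the Jacobian there. If $\varrho(J_i)<1$, then $x_i$ is an attractor. If $\varrho(J_i)>1$, it is unstable in the sense of Lyapunov.

**Definition 1.** A function $n_c(d,r)$ is a *sharp capacity* in a given range of $(d,n)$ if the following hold for all fixed $\varepsilon\in(0,1)$ and $C_0>1$, along every sequence $(d,n,r)$ in that range with $d\to\infty$.

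1. If $n\le(1-\varepsilon)n_c$, then with probability tending to one, $\varrho(J_i)<1$ for all $i$.
2. If $(1+\varepsilon)n_c\le n\le C_0n_c$, then the fraction of indices with $\varrho(J_i)>1$ tends to one in probability.

## 4 Theoretical Results

We first reduce stability to a question about Gaussian matrices. We then treat two layers, and finally arbitrary depth.

### 4.1 A Stability Criterion for the Trained Jacobian

Fix $i$, and let $G=r\,\partial k_x/\partial x$ at $x=x_i$.

**Proposition 1.** *Given the data, $J_i$ has the law of $M+Z\mathcal C^{1/2}$, where $Z$ is a real $d\times d$ standard Gaussian matrix and*
$$M=UK^{-1}G,\qquad r^2v^T\mathcal Cv=\operatorname{Var}\Big(r\,\partial_vg(x_i)-\sum_j\xi_jg(x_j)\Big),\qquad \xi=K^{-1}Gv.\tag{2}$$
*Here $g$ is one coordinate of $f_0$.*

*Proof.* Differentiate (1). The terms containing $f_0$ form a matrix with independent centered Gaussian rows, each of covariance $\mathcal C$. ∎

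The triangle inequality for these two terms would lose the threshold. We use the following criterion instead.

**Proposition 2.** *Let $J=M+Z\mathcal C^{1/2}$, with $M$ and $\mathcal C\succeq0$ real and deterministic and $\varrho(M)<1$. Put*
$$R(z)=(z-M)^{-1},\qquad B(z)=\mathcal C^{1/2}R(z),\qquad \tau(z)=\|B(z)\|_F^2.$$
*Let $d\to\infty$ and $N/(\log d)^2\to\infty$. Suppose that $\|R(z)\|\le e^{o(N)}$ and $\|B(z)\|^2\lesssim1/N$ uniformly for $|z|\ge1$.*

*(a) If $\tau(z)\le1-\varepsilon$ for all $|z|\ge1$, then $\Pr(\varrho(J)\ge1)\le e^{-cN}$ for large $d$.*

*(b) Suppose that each $B(z)$, $|z|\ge1$, is at squared Frobenius distance less than $1/2$ from a matrix of rank $O(N)$. Suppose also that for some $\delta=\delta_d>0$ and constants $w_0,w_1>0$,*
$$\tau(1+\delta w_0)\ge1+\varepsilon,\qquad \tau(1+\delta w)\le\tfrac12\quad\text{for }\operatorname{Re}w\ge w_1.$$
*Then $\Pr(\varrho(J)>1)\to1$.*

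*Proof.* See Appendix A. ∎

### 4.2 Training a 2-Layer Network with Multiple Examples: The Transition Curve

For $t\sim\mathcal N(0,q)$, define the positive numbers
$$\chi=\mathbb E\sigma'(t)^2,\qquad s=q(\mathbb E\sigma'(t))^2,\qquad \nu=\operatorname{Var}\sigma(t)-s,$$
$$\eta=q\chi-s,\qquad \gamma=\nu+\eta,\qquad \kappa=\gamma/(2s),$$
and put
$$T(\alpha,q)=\chi+\frac{\alpha\,[\gamma+\eta(2\kappa+\alpha)]}{q\kappa^2}.\tag{3}$$
Since $\chi\le1/16$, the quadratic equation $T(\alpha,q)=1$ has a unique positive root $\alpha_c(q)$.

**Theorem 1.** *Let $L=2$. In the range $n/(\log d)^2\to\infty$, $\log n=o(d)$, a sharp capacity is*
$$n_c=d\,\alpha_c(r^2/d).$$
*Moreover, $\alpha_c(q)\sim\frac58q^2$ as $q\to0$, and $\alpha_c(q)\sim(\pi^3/72)^{1/4}q^{3/4}$ as $q\to\infty$.*

*Proof.* See Appendix B. ∎

Substituting the two asymptotic formulas gives the critical norm.

**Corollary 1.** *In the range of Theorem 1, put*
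$$r_c=(8nd/5)^{1/4}\ \text{ if }n/d\to0,\qquad r_c=(72/\pi^3)^{1/6}n^{2/3}d^{-1/6}\ \text{ if }n/d\to\infty.$$
*With probability tending to one, all examples are attractors if $r\ge(1+\varepsilon)r_c$, and all but $o(n)$ are unstable if $\varepsilon r_c\le r\le(1-\varepsilon)r_c$.*

Informally, the nonlinear part of the activation has two competing effects. In the kernel it acts as a ridge $\kappa$, which pulls the unit eigenvalues of the linear model into the unit disc. In $f_0$ it leaves a random gradient that training does not remove, which spreads these eigenvalues out. The effects balance at $T=1$.

### 4.3 Training a Multilayer Network with Multiple Examples

On the sphere of radius $r$, the kernels depend only on $q$ and the cosine $\rho$ between the inputs. Define
$$\chi_L=\lim_{q\to\infty}\prod_{\ell=3}^L\dot\Sigma^{(\ell)}(x,x),\qquad \lambda_L=\lim_{q\to\infty}\partial_\rho\Theta^{(L)}\big|_{\rho=0},\qquad c_L=\frac{\sqrt{\chi_L}}{(72\pi)^{1/4}\lambda_L}.$$
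Both limits exist and are positive (Appendix C). For two layers, $\chi_2=1$ and $\lambda_2=1/\pi$.

**Theorem 2.** *Fix $L\ge2$ and $\varepsilon_0>0$. In the range $n\ge d^{1+\varepsilon_0}$, $\log n=o(d)$, a sharp capacity is*
$$n_c=c_L\,d^{1/4}r^{3/2}.$$

*Proof.* See Appendix C. ∎

**Remark 1.** For fixed, pairwise nonparallel directions, $J_i\to\frac12u_iu_i^T$ in probability as $r\to\infty$ (Appendix C.1). This recovers the constant $1/2$ of Jiang and Pehlevan, for the exact sigmoid and every depth.

## 5 Conclusion

The transition to associative memory in sigmoid autoencoders is sharp and explicit. For two layers, the capacity grows like $r^4$ before saturation and like $r^{3/2}$ after it. Our theorems concern local stability and uniform directions, with the width sent to infinity first. Instability is proved at every bounded multiple of capacity above one. We do not treat $n/n_c\to\infty$, or deep networks with $n\le d^{1+o(1)}$. These cases, structured data and the size of the basins are natural next questions.

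## A Proofs for Section 4.1

### A.1 Useful Lemmas

**Lemma 1.** *Let $B$ be a complex matrix with $\|B\|_F^2\le\tau$ and $\|B\|^2\le\beta$. Write*
$$\det(I-tZB)=\sum_kp_kt^k,\qquad \det(I-tZB)^{-1}=\sum_kh_kt^k.$$
*Then the $p_k$ are orthogonal, and*
$$\mathbb E|p_k|^2=k!\,\mathsf e_k\le\tau^k,\qquad \mathbb E|h_k|^2\le(k+1)(\tau+2k\beta)^k,$$
*where $\mathsf e_k$ is the $k$th elementary symmetric function of the eigenvalues of $B^*B$.*

*Proof.* Distinct minors of $Z$ are orthogonal, and a minor of order $k$ has second moment $k!$. The claims about $p_k$ follow from Cauchy–Binet.

Next,
$$h_k=\frac1{k!}\sum_{\pi\in S_k}\sum_{i_1,\dots,i_k}\prod_{a=1}^k(ZB)_{i_ai_{\pi(a)}}.$$
Wick's formula writes $\mathbb E|h_k|^2$ as a sum over perfect matchings $\mu$ of $2k$ points, averaged over $\pi\in S_k\times S_k$. In each term, the row indices of the factors $B,\bar B$ are identified according to $\mu$, and their column indices according to $\mu'=\pi^{-1}\mu$.

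The sum over indices factors over the cycles of $\mu\cup\mu'$. A cycle with $2j$ points gives the trace of a product of $2j$ matrices from $\{B,\bar B,B^T,B^*\}$, of modulus at most $\tau\beta^{j-1}$. So the term is bounded by $\beta^k(\tau/\beta)^{\operatorname{cyc}(\mu,\mu')}$.

The matching $\mu'$ is uniform on the orbit $\mathcal O$ of $\mu$. An orbit is determined by the number of pairs joining the two halves, so there are at most $k+1$ orbits. Each contributes at most
$$\frac1{|\mathcal O|}\sum_{\mu,\mu'\in\mathcal O}\beta^k(\tau/\beta)^{\operatorname{cyc}(\mu,\mu')}\le\prod_{j<k}(\tau+2j\beta).$$
Here we used $\sum_{\text{all }\mu'}x^{\operatorname{cyc}(\mu,\mu')}=\prod_{j<k}(x+2j)$, which is Wick's formula for chi-square moments. ∎

**Lemma 2.** *Suppose that $\|B\|^2\lesssim1/N$ and that $B$ satisfies the rank condition of Proposition 2(b). Then $\mathbb E|\det(I-ZB)|^2\le e^{CN}$. If also $B$ is real, $\|B\|_F^2\ge1+\varepsilon$ and $N/(\log d)^2\to\infty$, then $\log|\det(I-ZB)|\ge cN$ with probability tending to one.*

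*Proof.* Let $b_1\ge b_2\ge\cdots$ be the singular values of $B$, and put $\tau=\sum b_j^2$ and $m_k=k!\,\mathsf e_k$. For some $N'=O(N)$ we have $\sum_{j>N'}b_j^2<1/2$, so $\tau=O(1)$. Separating the first $N'$ values gives
$$m_k\le\sum_{j\le N'}\binom kj\tau^j2^{-(k-j)}\le e^{CN}(3/4)^k.\tag{4}$$
Summing over $k$ proves the first claim.

For the second, $m_k\ge\prod_{j<k}(\tau-jb_1^2)\ge(1+\varepsilon/2)^k$ when $k\le cN$. Hence $\mathcal L:=\log\sum_km_k\gtrsim N$. By orthogonal invariance and continuity, we may take $B$ diagonal and positive. Put $W=B^{-1}-Z$ and
$$Y_t=\log\det(WW^T+tI)+2\log\det B,$$
so that $Y_0=2\log|\det(I-ZB)|$. Expand $\det(WW^T+tI)$ in squared minors of $W$, and expand these minors in minors of $Z$. Orthogonality gives
$$\mathbb Ee^{Y_t}=\sum_k\mathsf e_k\sum_j\binom kj^2(k-j)!\,t^j\le\sum_km_ke^{2\sqrt{kt}}.$$
For $t=4$ and a large constant $C'$, the terms with $k>C'N$ sum to at most $1$, by (4). Therefore
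$$\log\mathbb Ee^{Y_4}\le\mathcal L+C\sqrt N.\tag{5}$$

We use the Gaussian infimum-convolution inequality (Bobkov and Götze, 1999). It says that if $f$ is integrable and $g(x)\le f(y)+|x-y|^2/2$ for all $x,y$, then $\log\mathbb Ee^g\le\mathbb Ef$ under the standard Gaussian measure. For every matrix $E$, Cauchy–Binet and Cauchy–Schwarz give
$$\det(W+E)^2\le\det(WW^T+2I)\det(I+E^TE/2)\le\det(WW^T+2I)\,e^{\|E\|_F^2/2}.$$
Thus $\mathcal L\le\mathbb EY_2$. By (5) and Jensen's inequality, both $\mathbb E(Y_4-Y_2)$ and $\mathbb E(Y_2-\mathcal L)_+$ are $O(\sqrt N)$. Hence so is $\mathbb E|Y_2-\mathcal L|$.

Each row of $W$ is within $d^{-3/2}$ of the span of the others with probability at most $d^{-3/2}$. So with probability at least $1-d^{-1/2}$, all singular values of $W$ are at least $d^{-2}$. Comparing their contributions one at a time then gives $Y_2-Y_0\lesssim(\log d)(Y_4-Y_2)$. We conclude that $Y_0=\mathcal L+O_P(\sqrt N\log d)$. ∎

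### A.2 Proof of Proposition 2

Put $p(z)=\det(I-ZB(z))=\det(z-J)/\det(z-M)$.

**(a)** By the resolvent identity, there is $\delta_0\in(0,1/2)$ with $1/\delta_0\le e^{o(N)}$ such that, on $|z|\ge1-\delta_0$, the matrix $B$ is analytic, $\tau\le1-\varepsilon/2$ and $\|B\|^2\lesssim1/N$.

Let $H(z)=\sum_{k\le k_0}h_k(z)$ with $k_0=\lfloor c'N\rfloor$ and $c'$ small. Terms of total degree at most $k_0$ cancel in $1-pH$. Lemma 1 and Cauchy–Schwarz therefore give
$$\mathbb E|1-pH|\le\sum_{l>k_0}(l+1)^{3/2}(1-\varepsilon/4)^{l/2}\le e^{-cN},\qquad \mathbb E|p|+\mathbb E|H|\lesssim1.\tag{6}$$
The function $1-pH$ is also analytic at infinity. By the Poisson formula, its maximum modulus on $|z|\ge1$ is at most $2/\delta_0$ times its mean modulus on $|z|=1-\delta_0$. It equals $1$ at a zero of $p$, so Markov's inequality proves (a).

**(b)** Choose an open disc $\Omega$, with closure in $\operatorname{Re}w>0$, that contains $w_0$ and an open set $\Omega'\subset\{\operatorname{Re}w>w_1\}$. Put $h(w)=N^{-1}\log|p(1+\delta w)|$.

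Lemma 2 and subharmonicity of $|p|^2$ show that $\sup_\Omega h\le C$ and $h(w_0)\ge c$ with probability tending to one. At each fixed $w\in\Omega'$, the pointwise estimates (6) apply, so $h(w)\to0$ in probability.

If $\varrho(J)\le1$, then $h$ is harmonic on $\Omega$. Suppose this event has probability bounded below along a subsequence. We can then select realizations for which $h$ is harmonic, satisfies both bounds, and tends to zero on a countable dense subset of $\Omega'$. By Harnack's theorem, a further subsequence converges locally uniformly. Its harmonic limit vanishes on $\Omega'$, and hence on $\Omega$. This contradicts $h(w_0)\ge c$. ∎

## B Proofs for Section 4.2

### B.1 The Kernel Coefficients

Let $\psi_k(q)$ be the orthonormal Hermite coefficients of $g\mapsto\sigma(\sqrt q\,g)$, and let $\dot\psi_k=2q\,d\psi_k/dq$. For inputs with parameters $q,q'$ and cosine $\rho$, Mehler's formula gives
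$$\Sigma^{(2)}=\sum_k\psi_k(q)\psi_k(q')\rho^k,\qquad \Theta^{(2)}=\sum_k(k+1)\psi_k(q)\psi_k(q')\rho^k.\tag{7}$$
Here $\psi_0=1/2$ and the other even coefficients vanish. Also
$$s=\psi_1^2,\qquad \nu=\sum_{k\ge3}\psi_k^2,\qquad \eta=\sum_{k\ge3}k\psi_k^2.$$
Define
$$a=\frac qs\frac{ds}{dq},\qquad b=\frac q\gamma\frac{d\gamma}{dq},\qquad \bar a=\frac{a+b\kappa}{1+\kappa},\qquad \omega=\frac q{1+q}.$$

**Lemma 3.** *The numbers $a,\bar a$ lie in $[0,1)$, and uniformly in $q>0$,*
$$s\asymp1-a\asymp1-\bar a\asymp\omega,\quad \nu\asymp\omega^3,\quad \eta\asymp\gamma\asymp\omega^3\sqrt{1+q},\quad |b|\lesssim1,\quad \sum_{k\ge3}\dot\psi_k^2\lesssim\gamma.$$

*Proof.* The functions $s,\nu,\eta$ are smooth on $[0,\infty)$, and the $\dot\psi_k$ are the Hermite coefficients of $t\sigma'(t)$ with $t=\sqrt q\,g$. From $\sigma(t)=\frac12+\frac t4-\frac{t^3}{48}+O(|t|^5)$ and its derivative, as $q\to0$,
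$$s=\tfrac q{16}\big(1-\tfrac q2+O(q^2)\big),\qquad \nu\sim\tfrac{q^3}{384},\qquad \eta\sim\tfrac{q^3}{128},\qquad \kappa\sim\tfrac{q^2}{12}.$$
Thus $b\to3$, and $a,\bar a=1-q/2+O(q^2)$. The same expansion gives $\sum_{k\ge3}\dot\psi_k^2=O(q^3)$.

For large $q$, use
$$\sqrt q\,\mathbb E\sigma'(t)^j=(2\pi)^{-1/2}\int\sigma'(y)^je^{-y^2/2q}\,dy,\qquad \int\sigma'=1,\qquad \int\sigma'^2=\tfrac16.$$
Likewise $\sum_k\dot\psi_k^2=\mathbb E(t\sigma'(t))^2=O(q^{-1/2})$. These formulas and their derivatives give
$$s\to\tfrac1{2\pi},\quad \nu\to\tfrac14-\tfrac1{2\pi},\quad \eta\sim\gamma\sim q\chi\sim\sqrt{q/(72\pi)},\quad a\to0,\quad b,\bar a\to\tfrac12.$$

Finally, $a$ and $\bar a$ are the derivatives with respect to $\log q$ of $\log s$ and $\log(\operatorname{Var}\sigma(t)+q\chi)$. Both $s$ and $\operatorname{Var}\sigma(t)+q\chi$ increase with $q$. Divided by $q$, both have strictly negative derivative, because $\sigma'(y)$ and $(\sigma(y)-\frac12)/y$ decrease in $|y|$. So $a,\bar a\in[0,1)$. Continuity gives the remaining bounds on compact subsets of $(0,\infty)$. ∎

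Inserting these expansions into (3) gives the asymptotics of $\alpha_c$ in Theorem 1.

If $n>d^{5/4}$ and $\alpha\lesssim\alpha_c(q)$, then $q\to\infty$, and Theorem 1 follows from Theorem 2. Its proof uses nothing from this appendix beyond B.1. Passing to subsequences, we may therefore assume $n\le d^{5/4}$.

In the two cases of Definition 1 we have $T\le1-15\varepsilon/16$ and $1+15\varepsilon/16\le T\le C_0^2$, respectively. In particular $T\lesssim1$. Put $\delta=\kappa/(\kappa+1+\alpha)$. Then (3) and Lemma 3 give
$$\frac{\eta N}{r^2\delta^2}\lesssim1,\qquad \delta\le\frac\kappa{1+\kappa}\lesssim\omega,\qquad \alpha\lesssim\kappa\ \text{ if }q\le1.\tag{8}$$

### B.2 The Data

Let $\rho_*=\max_{j\ne l}|u_j^Tu_l|$. With probability tending to one,
$$\rho_*\lesssim\sqrt{\log d/d},\qquad |U\mathbf 1|^2\le2n,\qquad \operatorname{tr}(UU^T)^2\sim n(1+\alpha),$$
and the $N$ singular values of $U$ lie within $o(1+\sqrt\alpha)$ of $[\,|1-\sqrt\alpha|,\,1+\sqrt\alpha\,]$.

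The first claim follows from $\Pr(|u_j^Tu_l|>t)\le2e^{-dt^2/2}$. The next two follow from Chebyshev's inequality, since the inner products are pairwise independent. For the last, normalize the columns of a Gaussian matrix. Its singular values lie within $t$ of $[\,|\sqrt d-\sqrt n|,\sqrt d+\sqrt n\,]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

Fix such data. All estimates below are uniform in $i$. Write $u=u_i$ and $P=I-uu^T$. For positive semidefinite forms, $\simeq$ means two-sided comparison with factors $1+o(1)$.

The terms $k\ge3$ of (7) contribute $\gamma(I+O(n\rho_*^3))$ to $K$. Hence
$$K=2sU^TU+\gamma\Lambda^{-1},\qquad \Lambda\simeq\Big(I+\frac{\mathbf 1\mathbf 1^T}{4\gamma}\Big)^{-1}=I-\frac{\mathbf 1\mathbf 1^T}{n+4\gamma},$$
where the relative error is $O(n\rho_*^3)=o(1/\|U\|)$. Define
$$S=U\Lambda U^T,\qquad A=S(S+\kappa)^{-1},\qquad w=U\Lambda e_i=u+o(1),\qquad \hat w=w/|w|.$$
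We need three facts.

**(F1)** We have $\|S\|\lesssim1+\alpha$, $\operatorname{tr}S\sim n$ and $\operatorname{tr}S^2\sim n(1+\alpha)$. In particular $I-A\succeq c\delta I$. This follows from interlacing, since $S$ is comparable, in the sense of $\simeq$, to a rank-one perturbation of $UU^T$.

**(F2)** We have $S\succeq p_0\hat w\hat w^T$ for some $p_0$ with $p_0\ge1-o(1)$ and $p_0\gtrsim1+\alpha$. Indeed, Cauchy–Schwarz gives $S\succeq ww^T/\Lambda_{ii}$. When $\alpha$ exceeds a large constant, the data bounds also give $S\succeq c\alpha I$.

**(F3)** We have $\|A^2(I-A)\|\lesssim\kappa$. Only small $q$ needs proof. Then $\alpha$ is small by (8), so the nonzero eigenvalues of $S$ are comparable to those of $\Lambda$. Of these, $n-1$ are of order one, and there $1-A\lesssim\kappa$. The last is $O(\gamma)$, and there $A^2\lesssim s^2\asymp\kappa$.

### B.3 The Mean and the Covariance

Differentiating (7) gives
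$$G=2sU^T(P+a\,uu^T)+\gamma\,(b\,e_iu^T+\Xi).$$
Row $i$ of $\Xi$ is zero. With $\rho_j=u_j^Tu$, row $j\ne i$ is
$$\gamma^{-1}\sum_{k\ge3}(k+1)\big(k\psi_k^2\rho_j^{k-1}u_j^TP+\psi_k\dot\psi_k\rho_j^ku^T\big).$$
Thus $\|\Xi\|\lesssim\rho_*^2\|U\|+\sqrt n\rho_*^3=o(1/\|U\|)$. Since $UK^{-1}=(I-A)U\Lambda/\gamma$, we obtain
$$M=A+yu^T+(I-A)U\Lambda\Xi,\qquad y=(a-1)Au+b(I-A)w.\tag{9}$$

Define a positive matrix $\Gamma$, commuting with $A$, by
$$\Gamma^2=\eta I+s(I-A)^2+\nu S(S+\kappa)^{-2}.$$
It satisfies $\eta I\preceq\Gamma^2\preceq\eta I+2s(I-A)=\eta I+\gamma(S+\kappa)^{-1}$. Using (F3) and $w^T(S+\kappa)^{-1}w\le\Lambda_{ii}$, we get
$$\|\Gamma^{-1}\|\lesssim\gamma^{-1/2},\qquad \|\Gamma A\|+|\Gamma w|\lesssim\sqrt\gamma,\qquad \|\Gamma U\Lambda\|\lesssim\sqrt\gamma\,\|U\|.\tag{10}$$

**Lemma 4.** *The matrix $r^2\Gamma^{-1}\mathcal C\Gamma^{-1}$ equals $I+o(1)$ plus a matrix of bounded norm and rank at most four.*

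*Proof.* For $v\in\mathbb R^d$, put $v'=(P+a\,uu^T)v$ and $e=b(u^Tv)e_i+\Xi v$. The vector in (2) is $\xi=\xi'+\xi''$, where
$$\xi'=\Lambda U^T(S+\kappa)^{-1}v',\qquad \xi''=\gamma K^{-1}e.$$
Write $|\xi|_\Lambda^2=\xi^T\Lambda^{-1}\xi\simeq|\xi|^2+(\mathbf 1^T\xi)^2/(4\gamma)$. Then $|\xi'|_\Lambda^2=v'^TS(S+\kappa)^{-2}v'$. Also $|\xi''|_\Lambda\lesssim|e|$, since $K\succeq\gamma\Lambda^{-1}$.

Compute (2) degree by degree, using the features $\psi_k\,(x/|x|)^{\otimes k}$. The derivative of $u^{\otimes k}$ along $Pv$ has norm $\sqrt k|Pv|$ and is orthogonal to $u^{\otimes k}$. For $k\ge3$, its normalization and the tensors $u_j^{\otimes k}$ have Gram matrix $I+O(n\rho_*^3+\rho_*^2\|U\|)$, uniformly in $k$. Therefore
$$r^2v^T\mathcal Cv\simeq\tfrac14(\mathbf 1^T\xi)^2+s|v'-U\xi|^2+\eta|Pv|^2+\sum_{k\ge3}\big|\dot\psi_k(u^Tv)e_i-\psi_k\xi\big|^2.\tag{11}$$
Here $v'-U\xi=(I-A)(v'-U\Lambda e)$, and $s\|(I-A)U\Lambda\|^2\lesssim s\kappa\lesssim\gamma$.

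We have $\gamma S(S+\kappa)^{-2}\preceq C\Gamma^2$, because $\gamma\asymp\nu$ for $q\le1$ and $\gamma/\kappa=2s\lesssim\eta$ for $q\ge1$. So (11) is $O(|\Gamma v'|^2+\gamma|v|^2)$. This is $O(|\Gamma v|^2)$, since $(1-a)^2\|\Gamma\|^2\lesssim\omega^2(\eta+s)\lesssim\gamma$. The matrix in the lemma is thus bounded.

Now restrict to $u^Tv=0$ and $\mathbf 1^T\xi'=0$, a subspace of codimension at most two. There $v'=v$ and $|e|=o(|v|)$, so (11) equals $(1+o(1))|\Gamma v|^2$. A symmetric matrix differs from its compression to such a subspace only in two rows and two columns. ∎

### B.4 The Resolvent

The rank-one term in (9) can be much larger than the gap $\delta$. The next lemma shows that it causes no instability. Write $R_A=(z-A)^{-1}$.

**Lemma 5.** *We have $\varrho(M)<1$. Uniformly for $|z|\ge1$, we have $\Gamma R=(I+E_1+o(1))\Gamma R_A$, where $E_1$ has bounded norm and rank at most one.*

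*Proof.* For $0\le t<1$ and $|z|\ge1$, we have $|z-t|\ge1-t$ and $|z-t|\ge|z-1|/2$. Hence
$$\|R_A(I-A)\|\le1,\qquad 1+\omega\|R_A\|\lesssim Q:=\frac{|z-1|+\omega}{|z-1|+\delta}.$$
By (9) and (10),
$$\Gamma R_A(z-M)\Gamma^{-1}=I-(\Gamma R_Ay)(\Gamma^{-1}u)^T+o(1),\qquad |\Gamma R_Ay|\,|\Gamma^{-1}u|\lesssim Q.$$
By the Sherman–Morrison formula, it suffices to prove $|1-u^TR_Ay|\gtrsim Q$. Replacing $u$ and $w$ by $\hat w$ changes $1-u^TR_Ay$ by $o(Q)$ and turns it into
$$D_0=\hat w^T\big[z-aA-b(I-A)\big]R_A\hat w.$$

By continuity we may assume $z\ne1$. Put $\zeta=\kappa z/(z-1)$, which has positive real part. Let $v=(S+\zeta)^{-1}\hat w$ and $m=\hat w^Tv$. Then $\bar m=v^*(S+\zeta)v$, so $m\ne0$, and (F2) gives $\operatorname{Re}(1/m)\ge p_0+\operatorname{Re}\zeta$. Thus $p:=1/m-\zeta$ has $\operatorname{Re}p\ge p_0$. Substituting $A=S(S+\kappa)^{-1}$ gives
$$D_0=\frac{(z-a)p+(z-b)\kappa}{\kappa z+(z-1)p}=\frac{z-z_1}{z-1+t},\qquad t=\frac\kappa{\kappa+p},\quad z_1=a+(b-a)t.$$

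The number $t$ lies in the disc with diameter $[0,t_0]$, where $t_0=\kappa/(\kappa+p_0)$. By (F2), $t_0\lesssim\delta$ and $t_0\le(1+o(1))\kappa/(1+\kappa)$. So $z_1$ lies in a disc with a real diameter whose endpoints are within $o(\omega)$ of the interval between $a$ and $\bar a$.

Lemma 3 now gives $1-|z_1|\gtrsim\omega$ and $|1-z_1|\lesssim\omega$. Hence $|z-z_1|\gtrsim|z-1|+\omega$. Since $|z-1+t|\lesssim|z-1|+\delta$, we obtain $|D_0|\gtrsim Q$. ∎

### B.5 Proof of Theorem 1

By Lemmas 4 and 5, $r^2B^*B=(\Gamma R_A)^*Y(\Gamma R_A)$, where $Y$ is $I+o(1)$ plus a matrix of bounded norm and bounded rank. By (F1) and (8),
$$\|B\|^2\lesssim r^{-2}\|\Gamma(I-A)^{-1}\|^2\lesssim r^{-2}(s+\eta/\delta^2)\lesssim1/N.$$
Also $1/\kappa\lesssim d$ by (8), so Lemma 5 gives $\|R\|\le d^{O(1)}=e^{o(N)}$.

Put $\tau_0(z)=r^{-2}\|\Gamma R_A(z)\|_F^2$. For $|z|\ge1$, (F1) gives
$$\tau_0(z)\le\tau_0(1)=\frac1{qd}\operatorname{tr}\Big[sI+\frac{\eta(S+\kappa)^2+\nu S}{\kappa^2}\Big]=T+o(1).$$
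Consequently $\tau(z)=\tau_0(z)+o(1)$ uniformly.

Below capacity, Proposition 2(a) applies to each $i$. The total failure probability is at most $ne^{-cN}\to0$.

Above capacity, we check Proposition 2(b). The space $\ker S$ has codimension at most $N$, and $\Gamma^2=q\chi I$ on it. The restriction of $B$ to it therefore has squared Frobenius norm at most $\chi+o(1)<1/2$. This is the rank condition.

Since $I-A\succeq c\delta I$, we have $\tau_0(1+\delta w_0)\ge(1+w_0/c)^{-2}\tau_0(1)$. This stays above $1$ by a constant for small fixed $w_0$.

If $\operatorname{Re}z\ge1+\delta w_1$ with $w_1\ge1$, then $|z-A|\succeq I-A+\delta w_1I$. Use $\nu S(S+\kappa)^{-2}=(\nu/\kappa)A(I-A)$ and separate $\ker S$ from its complement. This gives
$$\tau_0(z)\le\chi+\frac N{r^2}\Big(\frac\eta{\delta^2w_1^2}+\frac\nu{\kappa\delta w_1}\Big)\le\chi+\frac C{w_1},$$
which is below $1/4$ for large fixed $w_1$.

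Thus $\Pr(\varrho(J_i)\le1)\to0$ uniformly in $i$. Markov's inequality for the fraction of such indices finishes the proof. ∎

## C Proofs for Section 4.3

### C.1 The Deep Kernel

Put $p=\Sigma^{(2)}(x,x)$, $p'=\Sigma^{(2)}(x',x')$ and $t=\Sigma^{(2)}(x,x')$. Then $p,p'\in[1/4,1/2]$ and $t^2\le pp'$. The recursions give
$$\Sigma^{(L)}=F(p,p',t),\qquad \Theta^{(L)}=\Theta^{(2)}F_1(p,p',t)+F_2(p,p',t),\tag{12}$$
with $F_1=\prod_{\ell=3}^L\dot\Sigma^{(\ell)}$. For $L=2$, $(F,F_1,F_2)=(t,1,0)$. Induction on depth gives two properties.

- By Gaussian integration by parts, these functions have bounded derivatives of each order on the stated domain, and $\partial_tF=F_1>0$.
- By Mehler's formula, each is a power series in $t$ whose coefficients are positive semidefinite kernels in $(p,p')$. For $L\ge3$, so is $F_2-F$.

Since $p\to1/2$ and $s\to1/(2\pi)$ as $q\to\infty$,
$$\chi_L=F_1(\tfrac12,\tfrac12,\tfrac12)>0,\qquad \lambda_L=\tfrac1{2\pi}\big(2F_1+\tfrac14\partial_tF_1+\partial_tF_2\big)(\tfrac12,\tfrac12,\tfrac14)>0.$$

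Write $\gamma_L=\chi_L\sqrt{q/(72\pi)}$, $u=u_i$ and $P=I-uu^T$. We have $\Theta^{(2)}(x,x)=p+q\chi$ and $\sum_k\dot\psi_k^2=O(q^{-1/2})$. The chain rule and rotation invariance therefore give, for unit $v$ as $q\to\infty$,
$$\begin{gathered}\Theta^{(L)}(x_i,x_i)\sim\gamma_L,\qquad r\nabla_x\Theta^{(L)}(x_i,x)\big|_{x_i}=(\tfrac12+o(1))\gamma_Lu,\\ r^2\partial_v\partial_v'\Sigma^{(L)}(x_i,x_i)=q\chi F_1(p,p,p)|Pv|^2+O(1).\end{gathered}\tag{13}$$
Here $\partial'$ acts on the second argument.

For fixed nonparallel directions, (7) and (12) show that the off-diagonal entries of $K$ and the rows $j\ne i$ of $G$ stay bounded. Hence $K^{-1}G\to e_iu^T/2$ and $r^2\mathcal C=O(\sqrt q)$. This proves Remark 1.

### C.2 Splitting the Kernel

Under the hypotheses of Theorem 2, $N=d$, $\alpha\ge n^c$ and $\gamma_L\asymp\sqrt q\gtrsim\alpha^{2/3}$. The notation $\tilde O$ hides fixed powers of $\log n$. Since $\log n=o(d)$, we may assume $\rho_*\le1/2$.

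Truncate both series (7) at degree $m=\lceil20\log n\rceil$. Insert them into (12), leaving $p,p'$ unchanged, and call the results $\Sigma_\flat,\Theta_\flat$. By C.1 these are positive semidefinite kernels, smooth away from the origin, and $\Sigma_\flat\preceq\Theta_\flat$.

Let $\phi$ be a Hilbert space feature map of $\Theta_\flat$. Put $\phi_j=\phi(x_j)$, $\Phi=[\phi_1,\dots,\phi_n]$ and $D=r\,\partial\phi(x_i)/\partial x$. Then
$$|\phi_j|+\|D\|=\tilde O(1),\qquad |Du|^2=\tilde O(q^{-1/2}).\tag{14}$$
Indeed, angular derivatives cost only powers of $m$, and each term of the mixed radial derivative contains two factors $\dot\psi_k$.

At distinct training points, truncation changes the kernels and their scaled gradients $r\nabla$ by $O(m^22^{-m})$. With (13) and (14), this gives
$$K=\Phi^T\Phi+\gamma_\sharp I+O(n^{-10}),\qquad G=\Phi^TD+b_\sharp\gamma_\sharp e_iu^T+O(n^{-10}),\tag{15}$$
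where $\gamma_\sharp\sim\gamma_L$ and $b_\sharp\to1/2$.

On the sphere, $\Theta_\flat=\vartheta(\rho)$ is a power series with nonnegative coefficients. It satisfies $\vartheta(1/2)=O(1)$, $\vartheta(1)=O(m)$ and $\vartheta'(0)\to\lambda_L$. For a random cosine $\rho$, put $\lambda=d\,\mathbb E[\rho\,\vartheta(\rho)]$. Odd moments of $\rho$ vanish, $\mathbb E\rho^4\le3/d^2$, and $\Pr(|\rho|>1/2)\le2e^{-d/8}$. Hence $\lambda\to\lambda_L$.

Define $V=(d/\lambda)\,\mathbb E[\phi_1u_1^T]$. By rotation invariance, $V^T\phi(x)$ is a radial multiple of $x$, and it equals $x/r$ on the sphere. Thus
$$V^T\Phi=U,\qquad V^TV=I/\lambda,\qquad V^TD=P+a_\flat uu^T,$$
where $a_\flat=o(1)$ by (14). Finally, put
$$\Delta=\Phi U^T-\alpha\lambda V,\qquad \mathcal R=(\Phi\Phi^T+\gamma_\sharp)^{-1},\qquad \delta=\frac{\gamma_\sharp}{\gamma_\sharp+\alpha\lambda}\gtrsim\frac1n.$$

**Lemma 6.** *With probability tending to one, $\|\mathcal R\Delta\|=\tilde O(\alpha^{-1/6})$.*

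*Proof.* Let $\bar\phi=\mathbb E\phi_1$ and $\phi_j^\circ=\phi_j-\bar\phi$. Rotation invariance gives $\phi_j^\circ\perp\bar\phi$. We have
$$\Delta=\bar\phi\,(U\mathbf 1)^T+\Delta^\circ,\qquad \Delta^\circ=\sum_j\big(\phi_j^\circ u_j^T-\mathbb E\phi_j^\circ u_j^T\big).$$

The nonzero spectrum of $\mathbb E\phi_1^\circ\phi_1^{\circ T}$ is that of a rotation-invariant integral operator which annihilates constants. Every space of nonconstant spherical harmonics has dimension at least $d$. So the norm of this operator is at most its trace divided by $d$, which is $\tilde O(1/d)$. The linear harmonics have eigenvalue $\lambda/d$.

We use Minsker (2017, Corollary 3.1 and Section 3.2). Consider independent centered operators $X_j$ of norm at most $b_0$. Suppose that $\sum\mathbb EX_jX_j^*$ and $\sum\mathbb EX_j^*X_j$ have norms at most $v_0$ and trace-to-norm ratios at most $d_0$. Then for $t^2\ge v_0+b_0t/3$,
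$$\Pr\Big(\Big\|\sum X_j\Big\|>t\Big)\le28\,d_0\exp\Big(-\frac{t^2/2}{v_0+b_0t/3}\Big).$$
For $\Delta^\circ$ we may take $b_0=\tilde O(1)$, $v_0=\tilde O(\alpha)$ and $d_0=\tilde O(d)$. Therefore $\|\mathcal R\Delta^\circ\|=\tilde O(\sqrt\alpha/\gamma_\sharp)=\tilde O(\alpha^{-1/6})$.

For the other term, $\Phi\Phi^T\bar\phi=|\bar\phi|^2(n\bar\phi+\sum_j\phi_j^\circ)$. Hence
$$\mathcal R\bar\phi=\frac{\bar\phi-|\bar\phi|^2\mathcal R\sum_j\phi_j^\circ}{\gamma_\sharp+n|\bar\phi|^2},\qquad |\mathcal R\bar\phi|\le\frac1{2\sqrt{n\gamma_\sharp}}+\frac{|\sum_j\phi_j^\circ|}{n\gamma_\sharp}.$$
By Chebyshev's inequality, $|U\mathbf 1|$ and $|\sum_j\phi_j^\circ|$ are $\tilde O(\sqrt n)$ with probability tending to one. This term thus contributes $\tilde O(\gamma_\sharp^{-1/2})=\tilde O(\alpha^{-1/3})$. ∎

### C.3 Proof of Theorem 2

Fix data satisfying $\rho_*\le1/2$ and Lemma 6. The following estimates are uniform in $i$.

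**The mean.** The identity $(\Phi\Phi^T+\gamma_\sharp)V=(\alpha\lambda+\gamma_\sharp)V+\Delta$ gives $\gamma_\sharp\mathcal RV=\delta(V-\mathcal R\Delta)$. Put $D'=D-b_\sharp\phi_iu^T$, so that $\|D'\|=\tilde O(1)$. By (15),
$$\begin{aligned}M&=V^TD-\gamma_\sharp V^T\mathcal RD'+O(n^{-8})\\&=(1-\delta)(P+a_\flat uu^T)+\delta b_\sharp uu^T+\delta\Delta^T\mathcal RD'+O(n^{-8}).\end{aligned}$$
Lemma 6 now yields
$$M=(1-\delta)P+\mu\,uu^T+o(\delta),\qquad \mu=\delta/2+o(1).\tag{16}$$

**The covariance.** Let $|v|=1$. From (15) and $\|\Phi^T\mathcal R\|\le1/(2\sqrt{\gamma_\sharp})$, we get $|\xi|\lesssim1$. The variance in (2) is linear in the kernel, so we split $\Sigma^{(L)}$ into $\Sigma_\flat$ and a remainder.

Since $\Sigma_\flat\preceq\Theta_\flat$, the first part contributes at most
$$|Dv-\Phi\xi|^2=|\gamma_\sharp\mathcal RD'v+O(n^{-8})|^2=\tilde O(1).$$
The remainder and its scaled gradient are $O(1)$ on the diagonal and $O(m^22^{-m})$ at distinct training points. So its terms involving $\xi$ total $O(1)$. Its mixed derivative is given by (13), up to $\tilde O(1)$. Therefore
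$$r^2\mathcal C=\gamma_L(P+o(1)).\tag{17}$$

**The threshold.** By (16), $\varrho(M)<1$, and uniformly for $|z|\ge1$,
$$R(z)=(I+o(1))\Big(\frac P{z-1+\delta}+\frac{uu^T}{z-\mu}\Big),\qquad \|R(z)\|\lesssim\frac1\delta\le e^{o(d)}.$$
Moreover,
$$\frac{\gamma_L}{q\delta^2}=(1+o(1))\Big(\sqrt{\frac{\gamma_L}q}+\frac{\alpha\lambda_L}{\sqrt{q\gamma_L}}\Big)^2=\Big(\frac n{n_c}\Big)^2+o(1).$$
Together with (17), these give
$$\|B(z)\|^2\lesssim\frac1d,\qquad \tau(z)=\Big(\frac n{n_c}\Big)^2\frac{\delta^2}{|z-1+\delta|^2}+o(1).$$

Below capacity, Proposition 2(a) and a union bound give failure probability at most $ne^{-cd}\to0$.

Above capacity, the rank condition is automatic because $N=d$, and $\tau(1+\delta w)=(n/n_c)^2|1+w|^{-2}+o(1)$. Proposition 2(b) applies with $w_0$ small and $w_1$ large. Markov's inequality for the fraction of indices with $\varrho(J_i)\le1$ completes the proof. ∎
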